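\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Conditional independence knockoffs via elementary arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mathcal{P}_0$ be the class of mixtures of absolutely continuous product laws on $\mathbb{R}^p$. Dreassi, Leisen, Pratelli and Rigo \cite{DLPR} proved two results on knockoffs built from conditional independence. The first says that $\mathcal{P}_0$ approximates every law in the bounded Lipschitz metric, and every absolutely continuous law in total variation, with an explicit Gaussian formula under a Lipschitz assumption. The second says that the knockoffs in question are exactly the infinitely extendable ones. We give short self-contained proofs of both, with the same constants. The total variation approximation is read off from the definition of Lebesgue measure, by covering the region under the density with boxes. This needs no approximation theorem in $L^1$ and yields the stronger conclusion $\mu\le(1+\epsilon)\,\mu_0$ with $\mu_0\in\mathcal{P}_0$. The characterization follows from one shift of the indices and one orthogonal projection. Neither de Finetti's theorem nor any limit theorem is used.
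\end{abstract}

\maketitle

\section{Introduction}\label{intro}

\noindent Given a response $Y$ and covariates $X=(X_1,\ldots,X_p)$, a statistician often has to decide which covariates matter for $Y$, while keeping the expected proportion of wrong selections small. The knockoff procedure \cite{BC15}, \cite{CFJL18} does this by comparing each $X_i$ with an artificial control $\widetilde{X}_i$. The vector $\widetilde{X}=(\widetilde{X}_1,\ldots,\widetilde{X}_p)$ is called a {\em knockoff copy} of $X$ if

\begin{itemize}
\item[(i)] for every $i$, interchanging $X_i$ and $\widetilde{X}_i$ preserves the law of $(X,\widetilde{X})$;
\item[(ii)] $\widetilde{X}$ and $Y$ are conditionally independent given $X$.
\end{itemize}

\noindent Generating $\widetilde{X}$ from $X$ alone secures (ii), so the real constraint is (i). Throughout, $\mathcal{L}(U)$ is the law of a random element $U$, and $U\sim W$ means $\mathcal{L}(U)=\mathcal{L}(W)$.

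\subsection{Knockoffs from a latent variable}

One way to meet (i) was developed in \cite{JSPI}; see also \cite{GGZ}. Let $(\Theta,\gamma)$ be a probability space and let $P_1,\ldots,P_p$ be probability kernels from $\Theta$ to $\mathbb{R}$. They determine a law on $\mathbb{R}^p$ through
\begin{gather}\label{mix}
\mu_0(A_1\times\ldots\times A_p)=\int_\Theta\prod_{i=1}^pP_i(A_i\mid\theta)\,\gamma(d\theta),
\end{gather}
where the $A_i$ are Borel sets. If $X$ has this law, a knockoff is obtained by drawing every coordinate a second time with the same $\theta$, so that
\begin{gather}\label{cik}
P\bigl(X_i\in A_i,\,\widetilde{X}_i\in B_i\text{ for all }i\bigr)=\int_\Theta\prod_{i=1}^pP_i(A_i\mid\theta)\,P_i(B_i\mid\theta)\,\gamma(d\theta).
\end{gather}
Following \cite{DLPR}, we call $\widetilde{X}$ a {\em conditional independence knockoff} (CIK) if \eqref{cik} holds for some $\Theta$, $\gamma$ and $P_1,\ldots,P_p$. We write $\mathcal{P}$ for the set of all laws on $\mathbb{R}^p$, and $\mathcal{P}_0$ for the set of laws \eqref{mix} in which every $P_i(\cdot\mid\theta)$ is absolutely continuous.

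\subsection{Content of this paper}

There are two main results in \cite{DLPR}. The first (R1) is the density of $\mathcal{P}_0$ in $\mathcal{P}$, and the second (R2) is a characterization of the CIKs. In the arXiv version of \cite{DLPR}, R1 is Theorems 3--4 and R2 is Theorem 7. We prove both in full. In each case, the original proof hands the essential step to a cited theorem, and our aim is to do without that theorem.

\medskip

\noindent The essential step of R1 is the total variation approximation of an arbitrary density $f$. In \cite{DLPR}, it comes from the density of step functions in $L^1$ \cite[Th. 2.41]{FOLLAND}. That theorem approximates $f$ by a simple function and then each level set by finitely many rectangles, after which one must still pass to a probability density. Convergence of mollifications in $L^1$ is an alternative, but it is normally derived from a density theorem of the same kind. For related results on mixtures, see \cite{BACH} and \cite{NNCM}.

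\medskip

\noindent Here, all these stages are replaced by a single covering. The region under $f$ has volume 1, so it can be covered by boxes of total volume at most $1+\epsilon$. The bases of the boxes are the components of the mixture, and their normalized volumes are the weights. The underlying picture is classical: it appears in random variate generation \cite{MT}, and the resulting majorant of $f$ is akin to the one in the Vitali--Carath\'eodory theorem \cite[Th. 2.25]{RUDIN}. The explicit Gaussian bounds in R1 were already elementary. For them we keep the estimate of \cite{DLPR}, and only arrange it so that one inequality gives both.

\medskip

\noindent As to R2, it is deduced in \cite{DLPR} from de Finetti's theorem for partially exchangeable sequences, which contains all of its difficulty. The usual route to that theorem first treats one sequence, by the ergodic theorem, by convergence of averages or by reverse martingales, and then extends the conclusion to several sequences; see \cite{ALDOUS} and \cite[Ch. 1]{KALL}. We treat the $p$ sequences at once, and the latent variable is just the part of the extension which follows $(X,\widetilde{X})$. No tail $\sigma$-field, empirical measure or compactness argument is needed. Two ingredients are borrowed. The comparison of second moments is the argument of \cite[Lem. 1.3]{KALL}, used there in a proof of de Finetti's theorem due to Aldous. The idea of conditioning on an infinite part of the sequence itself occurs, for one exchangeable sequence, in \cite{AUSTIN} and \cite{FGP}. Thus, our proof of R2 is a direct adaptation of known ideas and not a new principle.

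\section{Theoretical results}

\noindent Let $\norm{\cdot}$ be the Euclidean norm and $m$ the Lebesgue measure on $\mathbb{R}^p$. A function $g$ is $b$-{\em Lipschitz} if $\abs{g(x)-g(y)}\le b\,\norm{x-y}$ for all $x,\,y$. For $\mu,\,\nu\in\mathcal{P}$, put
$$d_{BL}(\mu,\nu)=\sup_g\,\Bigl\lvert\int g\,d\mu-\int g\,d\nu\Bigr\rvert\quad\text{and}\quad d_{TV}(\mu,\nu)=\sup_A\,\bigl\{\mu(A)-\nu(A)\bigr\},$$
with $g:\mathbb{R}^p\rightarrow[-1,1]$ ranging over the 1-Lipschitz functions and $A$ over the Borel sets. No absolute value is needed in $d_{TV}$, since passing to $A^c$ changes the sign.

\subsection{Approximation by elements of $\mathcal{P}_0$}

For $\mu\in\mathcal{P}$ and $c>0$, define
$$\mu_c(A)=\int_{\mathbb{R}^p}\mathcal{N}_p(\theta,cI)(A)\,\mu(d\theta),$$
where $\mathcal{N}_p(\theta,cI)$ is the Gaussian law with mean $\theta$ and covariance matrix $cI$. This is \eqref{mix} with $\gamma=\mu$ and $P_i(\cdot\mid\theta)=\mathcal{N}_1(\theta_i,c)$, so that $\mu_c\in\mathcal{P}_0$.

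\begin{thm}\label{t1}
Let $\mu\in\mathcal{P}$, $\epsilon>0$ and $c=\epsilon^2/(2p)$. Then $d_{BL}(\mu,\mu_c)<\epsilon$.
\end{thm}

\begin{thm}\label{t2}
Let $\mu\in\mathcal{P}$ have density $f$ with respect to $m$, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] Some $\mu_0\in\mathcal{P}_0$ satisfies $\mu(A)\le(1+\epsilon)\,\mu_0(A)$ for all Borel sets $A$. In particular, $d_{TV}(\mu,\mu_0)<\epsilon$.
\item[(b)] If $f$ is $b$-Lipschitz, and $B$ is a Borel set with $\mu(B^c)<\epsilon/2$ and $0<m(B)<\infty$, then
$$d_{TV}(\mu,\mu_c)<\epsilon\quad\text{for}\quad c=\frac{1}{4p}\,\Bigl(\frac{\epsilon}{b\,m(B)}\Bigr)^2.$$
\end{itemize}
\end{thm}

\noindent These two statements make up R1, except that the domination $\mu\le(1+\epsilon)\,\mu_0$ is not in \cite{DLPR}. Their proofs are in the Supplement, which closes the paper.

\subsection{CIKs and infinite extendability}

The pair $(X,\widetilde{X})$ is {\em infinitely extendable} if $(X,\widetilde{X})\sim(V_1,\ldots,V_{2p})$ for some sequence $V=(V_1,V_2,\ldots)$ of real random variables such that
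\begin{gather}\label{swap}
\text{swapping }V_j\text{ and }V_k\text{ preserves }\mathcal{L}(V)\text{ whenever }j\equiv k\pmod p.
\end{gather}
The next statement is R2.

\begin{thm}\label{t3}
A knockoff copy $\widetilde{X}$ of $X$ is a CIK if and only if $(X,\widetilde{X})$ is infinitely extendable.
\end{thm}

\noindent The reason is that, under \eqref{swap}, one predicts $V_r$ from the later terms equally well if the first $2p$ of them are withheld. Since the best predictor is unique, the withheld terms carry no additional information on $V_r$.

\begin{proof}[Proof of Theorem \ref{t3}]
If \eqref{cik} holds, draw $\theta$ from $\gamma$ and then draw the $V_n$ independently, with $V_{kp+i}$ distributed as $P_i(\cdot\mid\theta)$ for $k\ge0$ and $1\le i\le p$. This sequence satisfies \eqref{swap} and $(V_1,\ldots,V_{2p})\sim(X,\widetilde{X})$.

\medskip

\noindent Conversely, let $V$ be an extension satisfying \eqref{swap}. Define
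$$T_r=(V_{r+1},V_{r+2},\ldots)\quad\text{and}\quad Z=T_{2p},$$
and fix Borel sets $A_1,\ldots,A_{2p}$. For $1\le r\le 2p$, we have
\begin{gather}\label{shift}
(V_r,T_r)\sim(V_r,T_{r+2p}).
\end{gather}
Indeed, in the vector $(V_r,\ldots,V_N)$, replace $V_n$ by $V_{n+2p}$ for $n=N,N-1,\ldots,r+1$, in this order. When $V_n$ is replaced, the index $n+2p$ does not occur in the vector, so the replacement is a swap allowed by \eqref{swap}. Hence, the two sides of \eqref{shift} have the same finite dimensional distributions.

\medskip

\noindent Let $U=P(V_r\in A_r\mid T_r)$ and $W=P(V_r\in A_r\mid T_{r+2p})$. Then $U\sim W$ by \eqref{shift}, while $W=E(U\mid T_{r+2p})$ by the tower property. Therefore,
$$E\bigl\{(U-W)^2\bigr\}=E(U^2)-E(W^2)=0.$$
Since $\sigma(T_{r+2p})\subset\sigma(Z)\subset\sigma(T_r)$, it follows that $U=W=P(V_r\in A_r\mid Z)$ a.s. Conditioning first on $T_r$, we thus get
$$E\Bigl\{\prod_{n=r}^{2p}1_{A_n}(V_n)\Bigm|Z\Bigr\}=P(V_r\in A_r\mid Z)\,E\Bigl\{\prod_{n=r+1}^{2p}1_{A_n}(V_n)\Bigm|Z\Bigr\}\quad\text{a.s.}$$
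Applying this for $r=1,\ldots,2p$ and taking expectations,
\begin{gather}\label{prod}
P(V_1\in A_1,\ldots,V_{2p}\in A_{2p})=E\Bigl\{\prod_{r=1}^{2p}P(V_r\in A_r\mid Z)\Bigr\}.
\end{gather}
Finally, for $i\le p$, swapping $V_i$ and $V_{p+i}$ does not affect $Z$, so $(V_i,Z)\sim(V_{p+i},Z)$. A regular conditional distribution $P_i(\cdot\mid\theta)$ of the real variable $V_i$ given $Z=\theta$ is then one for $V_{p+i}$ as well. With $\Theta=\mathbb{R}^\infty$ and $\gamma=\mathcal{L}(Z)$, equation \eqref{prod} becomes \eqref{cik}.
\end{proof}

\section*{Supplement}

\noindent It remains to prove Theorems \ref{t1} and \ref{t2}. A {\em box} is a product of bounded intervals of positive length. By definition, the Lebesgue measure of a Borel set is the infimum of the total volumes of its countable covers by boxes.

\begin{proof}[Proof of Theorem \ref{t2}(a)]
By Tonelli's theorem, the set
$$H=\bigl\{(x,t)\in\mathbb{R}^p\times\mathbb{R}:0<t<f(x)\bigr\}$$
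has measure $\int f\,dm=1$. So it is covered by countably many boxes $R_j\times J_j$ of total volume $s\le1+\epsilon$, where $R_j$ is a box in $\mathbb{R}^p$ and $J_j$ is an interval of length $\ell_j$. For each $x$, the intervals $J_j$ with $x\in R_j$ cover $(0,f(x))$. Hence,
$$f\le\sum_j\ell_j\,1_{R_j}=s\,f_0,\quad\text{where}\quad f_0=\sum_j\frac{\ell_j\,m(R_j)}{s}\cdot\frac{1_{R_j}}{m(R_j)}.$$
The weights $\ell_j\,m(R_j)/s$ add up to 1, and $1_{R_j}/m(R_j)$ is the product of the uniform densities on the sides of $R_j$. Thus, $f_0$ is the density of a law $\mu_0\in\mathcal{P}_0$ with $\mu\le(1+\epsilon)\,\mu_0$. In particular, $\mu(A)-\mu_0(A)\le\frac{\epsilon}{1+\epsilon}\,\mu(A)$ for all $A$, so that $d_{TV}(\mu,\mu_0)<\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}(b)]
Let $M$ have law $\mathcal{N}_p(0,cI)$. For a $b$-Lipschitz function $g$, write $g_c(x)=E\{g(x+M)\}$. Then
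\begin{gather}\label{lip}
\abs{g_c-g}\le b\,E\norm{M}\le b\,\sqrt{E\norm{M}^2}=b\,\sqrt{pc}.
\end{gather}
For bounded $g$ we have $\int g\,d\mu_c=\int g_c\,d\mu$. Hence, \eqref{lip} with $b=1$ gives $d_{BL}(\mu,\mu_c)\le\sqrt{pc}$, which equals $\epsilon/\sqrt{2}$ in Theorem \ref{t1}.

\medskip

\noindent In Theorem \ref{t2}(b), the law $\mu_c$ has density $f_c$, because $M\sim-M$. By \eqref{lip} with $g=f$, every Borel set $A$ satisfies
$$\mu(A)-\mu_c(A)\le\mu(B^c)+\int_{A\cap B}(f-f_c)\,dm\le\mu(B^c)+b\,m(B)\sqrt{pc}=\mu(B^c)+\frac{\epsilon}{2}.$$
The right side does not depend on $A$ and is less than $\epsilon$.
\end{proof}

\noindent The covering argument also shows that often no approximation is required.

\begin{ex}\textbf{(Continuous densities belong to $\mathcal{P}_0$).}
Let $f$ be continuous, or just lower semicontinuous. Then $H$ is open, hence a countable disjoint union of half-open dyadic cubes. For this cover $s=1$, so $\mu\le\mu_0$ and therefore $\mu=\mu_0\in\mathcal{P}_0$. Thus, every $X$ with a continuous density has an exact CIK with absolutely continuous kernels. This is only an existence statement: if the cubes are small, $\widetilde{X}$ is close to $X$, and nothing is claimed about the power of the resulting procedure.
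\end{ex}

\end{document}
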